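# Limits of Duality-Based Majorizer Design and a Converse to the Fejér–Riesz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured matrix majorizers can accelerate majorize-minimize algorithms, but designing one is a semidefinite program. McGaffin and Fessler replace this program by a dual problem in a single complex vector and assert that there is no duality gap. In this paper we determine, for every structure and every positive diagonal weighting, how much of that assertion can be kept. It holds for all positive semidefinite Hessians exactly when the structure has at most three real parameters. It holds for all Hessians that themselves have the chosen structure exactly when the structure is a tree of one-dimensional Fourier blocks. This gives a converse to the Fejér–Riesz theorem: such trees are the only finite-dimensional function spaces in which every sum of squared moduli is a squared modulus. If indefinite structured Hessians are admitted, every local maximizer is exact precisely for direct sums of Fourier blocks. Finally, the primal value is at most twice the dual value, and circulant-plus-diagonal majorizers approach this bound for large sizes and suitably chosen weights.

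## I. Introduction

Let $H$ be an $N\times N$ Hermitian matrix, let $K\in\mathbb C^{m\times N}$ have full column rank and no zero row, and let $W$ be positive and diagonal. The majorizer design problem of [1] is

$$P=\min\Big\{\tfrac12\|d\|_W^2:\ d\in\mathbb R^m,\ K^{\mathsf H}\operatorname{diag}(d)K\succeq H\Big\}.\tag{1}$$

To avoid storing $N\times N$ matrices, [1] maximizes

$$L(z)=z^{\mathsf H}Hz-\tfrac12\big\||Kz|^2\big\|_{W^{-1}}^2,\qquad z\in\mathbb C^N,\tag{2}$$

where moduli are taken entrywise. It returns $M(z)=K^{\mathsf H}\operatorname{diag}(W^{-1}|Kz|^2)K$, scaled by a factor of at most 3. The scaling is attributed to local maxima, because Appendix A of [1] asserts that $L^*:=\max L$ equals $P$.

That assertion is false. Its proof takes a normal to the feasible set to be the normal of one active half-space, whereas a sum of several may be needed. We ask for which $K$ it can be repaired. Write

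$$\mathcal M=\{K^{\mathsf H}\operatorname{diag}(d)K:\ d\in\mathbb R^m\}$$

for the chosen structure. A modest requirement is that the method solve (1) when $H$ already belongs to $\mathcal M$. Our main results classify all $K$ that meet this requirement, for global maximizers (Theorem 2) and for local maximizers (Theorem 3).

Several sufficient conditions are known. Rank reduction handles three Hermitian constraints [2], [3]. The Fejér–Riesz theorem gives hidden convexity for Toeplitz forms [4]. Legat, Yuan and Parrilo [5] show that the corresponding univariate problem has no spurious local optima.

The necessary conditions we know of concern special families. Belk and Connelly [6] show that every Euclidean realization of a graph can be replaced by a planar one with the same edge lengths exactly when the graph has no $K_4$ minor. This is Theorem 2 for incidence matrices. Lengths of sums of squares and spurious stationary points on real varieties are studied in [7], [8]. To our knowledge, neither classification was known for arbitrary $K$.

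The proof of Theorem 2 uses an excluded-minor theorem [9] and an argument with Cauchy matrices familiar from coding theory [10]. Gaussian moments are known to govern gaps of this kind for unrestricted $K$ [11]. Theorem 4 shows that the worst case already occurs for a structure proposed in [1].

## II. Methods

Multiplying row $i$ of $K$ by $c\ne0$ and $W_{ii}$ by $|c|^4$ changes neither $P$, $L$ nor $M(z)$. Our conditions on $K$ are invariant under such *rescaling*. We therefore take $W=I$ in the proofs, except in the construction for Theorem 4.

For Hermitian $X$, let $q(X)$ be the diagonal of $KXK^{\mathsf H}$ and let $M(X)=K^{\mathsf H}\operatorname{diag}(q(X))K$. Problem (1) is strictly feasible, so convex duality gives

$$P=\max_{X\succeq0}\ \operatorname{tr}(HX)-\tfrac12\|q(X)\|^2.\tag{3}$$

A matrix $X\succeq0$ is optimal exactly when

$$M(X)\succeq H,\qquad (M(X)-H)X=0,\tag{4}$$

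and then $q(X)$ is the unique solution of (1).

Problem (2) restricts (3) to $X=zz^{\mathsf H}$. A stationary point of $L$ satisfies the second condition in (4). We call it *exact* if also $M(z)\succeq H$, in which case it solves the design problem. Thus $L^*=P$ if and only if the global maximizers are exact.

Let $V\subseteq\mathbb C^m$ be the range of $K$. Fix $y=Kz$, regard $M(z)-H$ as a Hermitian form $S$ on $V$, and write $S(u)=S(u,u)$. For $u=Kz'$, expansion gives

$$2\big(L(z)-L(z')\big)=2\big(S(u)-S(y)\big)+\big\||u|^2-|y|^2\big\|^2.\tag{5}$$

Consequently, at a local maximizer,

$$S(y,v)=0,\qquad \Phi(v):=S(v)+2\|\operatorname{Re}(\bar y\odot v)\|^2\ge0\qquad(v\in V).\tag{6}$$

### A. Arbitrary Hessians

**Theorem 1.** *Fix $K$ and $W$. Then $L^*=P$ for every $H\succeq0$ if and only if $\dim_{\mathbb R}\mathcal M\le3$.*

Appendix A gives the proof. Since $\dim\mathcal M\ge N$, every structure with $N\ge4$ has a counterexample.

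### B. Structured Hessians

A space $V\subseteq\mathbb C^E$ is a *Fourier block* if

$$V=\{(c_i\,p(\zeta_i))_{i\in E}:\ p\in\mathbb C[x],\ \deg p<n\}$$

for some $n\ge1$, nonzero $c_i$, and nodes $|\zeta_i|=1$, possibly repeated. This describes a one-dimensional nonuniform Fourier matrix, whose majorizers are Toeplitz in a suitable basis. For finite $E$, a Cayley transform shows that real nodes define the same class.

Suppose $V_1\subseteq\mathbb C^{E_1}$ and $V_2\subseteq\mathbb C^{E_2}$, with $|E_1\cap E_2|\le1$. Their *gluing* is

$$\{u\in\mathbb C^{E_1\cup E_2}:\ u|_{E_1}\in V_1,\ u|_{E_2}\in V_2\}.$$

For disjoint index sets this is the direct sum. A *Fourier tree* is a space obtained from finitely many blocks by gluing and by deleting coordinates.

**Theorem 2.** *Fix $K$ and $W$. The following are equivalent.*

- *(a) $L^*=P$ for every $H=K^{\mathsf H}\operatorname{diag}(h)K$ with $h>0$.*
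- *(b) $L^*=P$ for every $H\in\mathcal M$.*
- *(c) For all $u,v\in V$ there is $y\in V$ with $|y|^2=|u|^2+|v|^2$.*
- *(d) $V$ is a Fourier tree.*

*Conditions (c) and (d) remain equivalent for a finite-dimensional space of complex functions on an infinite set, with no common zero, if blocks may have infinitely many nodes.*

The Fejér–Riesz theorem says that a block satisfies (c). Theorem 2 says that it is the only source of this property. See Appendix B.

### C. Local maximizers

An ascent method needs more than equality of optimal values.

**Theorem 3.** *Fix $K$ and $W$. Every local maximizer of $L$ is exact for every $H\in\mathcal M$, including indefinite $H$, if and only if $V$ is a direct sum of Fourier blocks.*

Sufficiency is essentially the theorem of [5], and our contribution is necessity. Appendix C proves both.

### D. Size of the gap

**Theorem 4.** *For all $K$, $W$ and Hermitian $H$, we have $P\le2L^*$, and $2M(z)\succeq H$ at every local maximizer over $\mathbb C^N$.*

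*Conversely, let $K$ stack the unitary DFT matrix on the identity. For each $\varepsilon\in(0,1)$ and all sufficiently large $N$, there are a positive diagonal $W$ and a diagonal zero-one matrix $H$ such that $P>(2-\varepsilon)L^*$ and $(2-\varepsilon)M(z)\not\succeq H$ at every global maximizer.*

For complex dual vectors, the factor 3 of [1] can thus be lowered to 2 and no further, even if (2) is solved globally. See Appendix D.

## III. Examples

### A. A small duality gap

Let $W=I$, let $K$ have rows $(1,0),(0,1),(1,1),(1,\mathrm i)$, and let $H=K^{\mathsf H}\operatorname{diag}(h)K$ with $h=(1,1,2,2)$. The matrix $X=I$ satisfies (4), so $P=5$. On the other hand,

$$L(z)=5-\tfrac12\big\||Kz|^2-h\big\|^2.$$

The equation $|Kz|^2=h$ would force both $|z_1|=|z_2|=1$ and $\bar z_1z_2=0$. Hence $L^*<5$.

### B. Circulant-plus-diagonal and X-ray CT majorizers

Both stacked structures in [1] place a matrix $A$ on top of the identity. If $A$ is the DFT matrix and $N\ge3$, no rescaling of its rows and columns makes it real. By Lemma 2 below, (c) fails.

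If $A$ is a downsampled CT matrix, suppose there are three pixels and three rays such that each ray meets a different pair of the pixels and misses the third. Setting the other pixels to zero gives the second obstruction in Lemma 1.

In either case, every $W$ admits a positive definite $H\in\mathcal M$ with a duality gap.

### C. A tree with a spurious local maximizer

Let $Kz=(z_1,\ z_3-z_1,\ z_2,\ z_3-z_2,\ z_3)$ and $W=I$. This glues two blocks at the last coordinate, so structured Hessians have no gap. Now take $h=(1,1,1,1,\varepsilon)$ with $\varepsilon>0$ small. Case 1 of Appendix C shows that $z=(1,\mathrm i,0)$ is a local maximizer. It is not exact, since $M(z)-H=-\varepsilon e_3e_3^{\mathsf T}$.

## IV. Conclusions and future work

Exactness of the single-vector dual on structured Hessians is equivalent to spectral factorization, and spectral factorization forces a tree of one-dimensional blocks. Two questions remain. We have not classified the structures with only exact local maximizers when $H$ must be positive semidefinite. Also, the weights in Theorem 4 are highly nonuniform, and we do not know the largest circulant-plus-diagonal gap for $W=I$.

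## References

[1] M. G. McGaffin and J. A. Fessler. Algorithmic design of majorizers for large-scale inverse problems. arXiv:1508.02958, 2015.

[2] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

[3] Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.*, 32, 2007.

[4] A. Konar and N. D. Sidiropoulos. Hidden convexity in QCQP with Toeplitz-Hermitian quadratics. *IEEE Signal Process. Lett.*, 22, 2015.

[5] B. Legat, C. Yuan, and P. A. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *SIAM J. Optim.*, 33, 2023.

[6] M. Belk and R. Connelly. Realizability of graphs. *Discrete Comput. Geom.*, 37, 2007.

[7] G. Blekherman, R. Sinn, G. G. Smith, and M. Velasco. Sums of squares and quadratic persistence on real projective varieties. *J. Eur. Math. Soc.*, 24, 2022.

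[8] G. Blekherman, R. Sinn, M. Velasco, and S. Zhang. Spurious local minima in nonconvex sum-of-squares optimization. Preprint, 2024.

[9] F. Grande and R. Sanyal. Theta rank, levelness, and matroid minors. *J. Combin. Theory Ser. B*, 123, 2017.

[10] R. M. Roth and A. Lempel. On MDS codes via Cauchy matrices. *IEEE Trans. Inform. Theory*, 35, 1989.

[11] A. Deshpande, M. Tulsiani, and N. K. Vishnoi. Algorithms and hardness for subspace approximation. In *Proc. SODA*, 2011.

[12] J. Oxley. *Matroid Theory*, 2nd ed. Oxford, 2011.

## Appendix A. Duality for arbitrary Hessians

The *form* of a row $a$ is $z\mapsto|az|^2$. The forms of the rows of $K$ span $\mathcal M$, and the linear map $q$ has rank $\dim\mathcal M$.

Suppose $\dim\mathcal M\le3$. Let $X=ZZ^{\mathsf H}$ be an optimizer of least rank $r$, where $Z$ has $r$ columns. If $r\ge2$, then $r^2>3$, so some Hermitian $\Delta\ne0$ satisfies $q(Z\Delta Z^{\mathsf H})=0$. Choose real $\tau$ so that $I-\tau\Delta$ is singular and positive semidefinite. Then $Z(I-\tau\Delta)Z^{\mathsf H}$ satisfies (4) and has smaller rank. Hence $r\le1$ and $L^*=P$.

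Conversely, suppose rows $a_1,\dots,a_4$ have independent forms. We first find $Z\in\mathbb C^{N\times2}$ such that the rows $a_jZ$ also have independent forms.

- If the rows span two dimensions, choose $Z$ so that $a\mapsto aZ$ is injective on their span.
- If they span four, map them to $(1,0),(0,1),(1,\mathrm i),(1,1)$.
- Otherwise, relabel so that $a_1,a_2,a_3$ are independent and $a_4=c_1a_1+c_2a_2+c_3a_3$ with $c_1c_2\ne0$. Map $c_1a_1,c_2a_2,a_3$ to $(1,0),(0,1),\delta(1,\mathrm i)$. Then $a_4Z=(1,1)+O(\delta)$, which suffices for small $\delta\ne0$.

Perturb $Z$ so that $KZ$ has no zero row, and put $X=ZZ^{\mathsf H}$. Then $M(X)\succ0$. Let $\Pi$ project onto the orthogonal complement of the range of $Z$, and take $H=M(X)-\varepsilon\Pi\succ0$ with $\varepsilon>0$.

By (4), $X$ is optimal. If $zz^{\mathsf H}$ were also optimal, then $q(zz^{\mathsf H})=q(X)$ and $\Pi z=0$. Writing $z=Zc$, independence of the four forms gives $cc^{\mathsf H}=I_2$, which is impossible. ∎

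## Appendix B. Duality for structured Hessians

### The elementary implications

For $H\in\mathcal M$, the objective in (3) depends only on $q(X)$. Under (c), every $q(X)$ with $X\succeq0$ equals some $|y|^2$. Thus (c) implies (b), which implies (a).

Assume (a), and take $X\succ0$ and $H=M(X)$. By (4) and uniqueness of the design, $q(X)=|y|^2$ for some $y\in V$. The set $\{|y|^2:y\in V\}$ is closed, so this extends to all $X\succeq0$, giving (c).

Blocks satisfy (c) by the Fejér–Riesz theorem, and deletion preserves (c). For a gluing, factor on each side. The two factors have equal modulus at the shared coordinate, so multiplying one by a phase makes them agree there. Thus (d) implies (c).

It remains to show that (c) implies (d).

### Obstructions

To *contract* a set of coordinates is to restrict to vectors vanishing there and then delete those coordinates. A *minor* is obtained by contractions and deletions. Property (c) passes to minors and rescalings.

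**Lemma 1.** *If $V$ has dimension $n$ and satisfies (c), its row forms span at most $2n-1$ dimensions. In particular, no rescaled minor has either of the following lists of rows:*

1. *$(1,0),(0,1),(1,1),(1,t)$ with $t\notin\mathbb R$;*
2. *$e_1,e_2,e_3$ and three rows with supports $\{1,2\},\{2,3\},\{1,3\}$.*

*Proof.* The cone $\{|y|^2:y\in V\}$ is convex, so it has interior in its span, whose dimension is $\dim\mathcal M$. Fixing a global phase shows that it is a polynomial image of $\mathbb R^{2n-1}$. Hence $\dim\mathcal M\le2n-1$. The two lists have four and six independent forms respectively, as their off-diagonal entries show. ∎

Choose a basis $B$ among the rows. Then $V$ has the *standard form* $u_i=\sum_{j\in B}A_{ij}u_j$ for $i\notin B$.

**Lemma 2.** *Suppose (c) holds and $A$ has no zero entry. After rescaling, $A_{ij}=1/(t_i-s_j)$ with real $t_i,s_j$. If the $s_j$ are distinct, $V$ is a block.*

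*Proof.* Rescale so that the first row and column of $A$ consist of ones. Every other entry then occurs as $t$ in a minor with rows $(1,0),(0,1),(1,1),(1,t)$. By Lemma 1, $A$ is real.

A $3\times3$ submatrix of $A$, together with $e_1,e_2,e_3$, gives a minor with six rows, whose forms must be dependent. A row $(a,b,c)$ contributes the off-diagonal entries

$$(bc,ac,ab)=abc\,(1/a,1/b,1/c).$$

Therefore the entrywise reciprocal of the submatrix is singular, and $(1/A_{ij})$ has rank at most two.

Write $1/A_{ij}=\det(\alpha_i,\beta_j)$ with nonzero $\alpha_i,\beta_j\in\mathbb R^2$. After a common rotation, these vectors are multiples of $(t_i,1)$ and $(s_j,1)$. This proves the first claim.

For distinct $s_j$, put $\pi(t)=\prod_j(t-s_j)$. The second claim follows from the interpolation formula

$$\frac{p(t)}{\pi(t)}=\sum_j\frac1{t-s_j}\,\frac{p(s_j)}{\pi'(s_j)},\qquad\deg p<|B|.\qquad∎$$

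We use standard terminology [12] for the matroid of the rows. Its minors are the matroids of the minors of $V$. It is *uniform* if every $\dim V$ rows are independent.

**Lemma 3.** *A nonzero space with property (c) and a uniform matroid is a block.*

*Proof.* All square submatrices of $A$ are nonsingular. If $A$ has at least two rows, this forces the $s_j$ in Lemma 2 to be distinct. A single row can be rescaled to $1/(t-s_j)$ for any distinct nodes. If $A$ has no rows, then $V=\mathbb C^E$ is a block. ∎

Consider four simple rank-three matroids on $\{1,\dots,6\}$. Their dependent triples are the first one, two, three or four members of the list

$$123,\quad345,\quad156,\quad246.$$

They are called $P_6$, $Q_6$, $\mathcal W^3$ and $M(K_4)$. We use the following published result.

**Excluded-minor theorem [9].** *A matroid with none of these four minors can be constructed from uniform matroids by direct sums and 2-sums. In particular, if it is 3-connected, it is uniform.*

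No space with property (c) has one of these four matroids. For $\mathcal W^3$ and $M(K_4)$, the basis $\{1,3,5\}$ gives the second obstruction in Lemma 1.

For $P_6$ and $Q_6$, the basis $\{2,4,6\}$ gives a matrix $A$ without zeros, so Lemma 2 applies. Two equal $t_i$ would give parallel rows, and two equal $s_j$ would give four rows of rank two. Neither occurs. All six nodes are therefore distinct, which makes the matroid uniform, a contradiction.

### Decomposition

We prove that (c) implies (d) by induction on $|E|$. If the matroid is 3-connected, it is uniform by the preceding paragraphs, and Lemma 3 applies. If it is disconnected, $V$ is a direct sum of smaller spaces satisfying (c).

Otherwise there is a partition $E=E_1\sqcup E_2$, with $|E_1|,|E_2|\ge2$, whose row spans meet in a line. Adjoin a row $a_e$ spanning that line, and let $V_j$ be the projection of the enlarged space to $E_j\cup\{e\}$. The enlarged space lies in the gluing of $V_1$ and $V_2$. Both have dimension $\dim V_1+\dim V_2-1$, so they coincide.

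To see that $V_1$ satisfies (c), choose a minimal $J\subseteq E_2$ whose rows span $a_e$. Pick $j\in J$ and put $F=J\setminus\{j\}$. By minimality, some $v\in V_2$ has $v_F=0$ and $v_e=1$. So every vector of $V_1$ extends to a vector vanishing on $F$. On such vectors, coordinate $j$ is a fixed nonzero multiple of coordinate $e$. Hence $V_1$ is a rescaled minor of $V$.

The same holds for $V_2$. Both have fewer coordinates than $V$, so both are Fourier trees. Gluing them and deleting $e$ gives $V$.

### Infinite index sets

Let $V$ satisfy (c) on a set $\Omega$. Choose a finite $\Omega_0\subseteq\Omega$ whose forms $|u(x)|^2$ span those of all $x\in\Omega$. Restriction to $\Omega_0$ is injective, and its image is a Fourier tree. By postponing all deletions, write this image as a projection of a space $G$ glued from blocks. Each $x\in\Omega$ defines a nonzero functional $a$ on $G$ whose form lies in the span of the coordinate forms.

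We claim that any such $a$ is a multiple of evaluation at a point of the unit circle in one of the blocks. For a single block, the matrix $(\bar a_ja_k)$ is Toeplitz in the monomial basis. Thus $a$ is a multiple of $(1,\zeta,\dots,\zeta^{n-1})$ with $|\zeta|=1$.

For a gluing of $G_1$ and $G_2$, vectors vanishing on $E_1$ are orthogonal to vectors vanishing on $E_2$ under every coordinate form, and hence under $|a|^2$. So $a$ annihilates one of these two subspaces. Say it depends only on $u|_{E_1}$. Extend each $u\in G_1$ by $u_ev$, where $v\in G_2$ is fixed and $v_e=1$, or by zero for a direct sum. This shows that $|a|^2$ lies in the span of the coordinate forms of $G_1$. The claim follows by induction.

Each $x\in\Omega$ can therefore be added as a node of a block. Deleting the coordinates outside $\Omega$ gives $V$. ∎

## Appendix C. Local maximizers

### Sufficiency

The problem separates over direct summands, so consider one block with real nodes and polynomials of degree at most $d$. Let $p$ represent a local maximizer $y$. We must show that $S\succeq0$. If $p=0$, this follows from (6). Otherwise a real Möbius change of variable lets us assume $\deg p=d$.

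Since $H\in\mathcal M$, we have $S(u,v)=\ell(\bar uv)$ for a real functional $\ell$ on polynomials of degree at most $2d$. Here the bar conjugates coefficients. Let $g$ be the monic greatest common divisor of $p$ and $\bar p$. It is real. Put $k=\deg g$ and $p=gp_0$.

Because $p_0$ and $\bar p_0$ are coprime, every polynomial of degree at most $2d-k$ equals $p_0a+\bar p_0b$ with $\deg a,\deg b\le d$. By (6), $\ell$ therefore annihilates all multiples of $g$ in its domain. Extend $\ell$ to all polynomials by reduction modulo $g$, and define

$$J=\{f\in\mathbb R[x]:\ell(fv)=0\text{ for all }v\},\qquad\beta(f,f')=\ell(ff'p_0\bar p_0).$$

The set $J$ is an ideal containing $g$.

For real $f$ with $\deg f<k$, put $v=\mathrm ifp_0$. Then $\operatorname{Re}(\bar y\odot v)=0$, so $\beta(f,f)=\Phi(v)\ge0$. If equality holds, $v$ is a null vector of the semidefinite form $\Phi$, and hence $S(v,\cdot)=0$. Thus $\ell$ annihilates all multiples of $f\bar p_0$ and, by conjugation, of $fp_0$. Coprimality gives $f\in J$.

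So $\beta$ is an inner product on $\mathbb R[x]/J$, and multiplication by $x$ is self-adjoint for it. The generator of $J$ therefore has simple real roots $x_j$, and $\ell(f)=\sum_j\gamma_jf(x_j)$. Applying $\beta$ to the Lagrange basis gives $\gamma_j|p_0(x_j)|^2>0$. Hence $S(u)=\sum_j\gamma_j|u(x_j)|^2\ge0$.

### Necessity

If (c) fails, Theorem 2 supplies a global maximizer that is not exact. So assume that (c) holds and that $V$ is not a direct sum of blocks.

It suffices to find $y\in V$ and a form $S(u)=\sum_ir_i|u_i|^2$, with real $r_i$, that takes a negative value on $V$ and satisfies

$$S(y,\cdot)=0,\qquad S(u)\ge-\gamma\big\||u|^2-|y|^2\big\|^2\quad\text{for }u\in V\text{ near }y,\tag{7}$$

for some $\gamma>0$. Indeed, take $H=K^{\mathsf H}\operatorname{diag}(h)K$ with $h=|y|^2-r/(2\gamma)$. By (5), $y$ is a local maximizer, and $M(z)-H$ represents $S/(2\gamma)$.

The existence of such a pair is invariant under rescaling. It also passes from a deletion of $V$ to $V$: extend $y$ to any vector of $V$, and extend $r$ by zero.

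**Reduction to two equations.** Some connected component of $V$ is not a block. Keep only that component, and keep one row from each parallel class. Parallel rows correspond to repeated nodes, so by Lemma 3 the resulting matroid is not uniform. It therefore has a nonspanning circuit $C$, with $|C|\ge3$.

Extend all but one element of $C$ to a basis $B$. By connectedness, the expansion of some row $e\notin B$ uses both $B\cap C$ and $B\setminus C$. Let $R$ consist of $e$ and the elements of $B\setminus C$ that it uses, so $|R|\ge2$. Delete everything outside $C\cup R$. After rescaling, the resulting space $V'$ is defined by

$$\sum_{i\in C}u_i=0,\qquad\sigma(u):=\sum_{j\in R}u_j=\sum_{i\in C}t_iu_i,$$

where the $t_i$ are not all equal.

We may apply any invertible affine map to the $t_i$, rescaling $R$ accordingly. Arrange that $t_a=0$ and $t_b=1$ for some $a,b\in C$. For any other $i\in C$, contract $C\setminus\{a,b,i\}$ and all but one element of $R$. Up to sign, the remaining rows are $(1,0),(0,1),(1,1),(1,t_i)$. By Lemma 1, every $t_i$ is real.

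**Construction.** Call two elements of $R$ by the labels $1,2$, and put

$$y''=e_1-e_2,\qquad T''(u)=|u_1|^2-|u_2|^2.$$

*Case 1: the $t_i$ take two values.* Since $|C|\ge3$, we may assume that the values are 0 and 1, and choose distinct $a,b,c\in C$ with $t_a=t_b=1$ and $t_c=0$. Put

$$y'=e_a-e_b,\qquad T'(u)=|u_a|^2-|u_b|^2,\qquad S_0(u)=-|u_c|^2.$$

Let $F$ contain all indices other than $1,2,a,b,c$.

*Case 2: they take at least three values.* Choose $a,b$ so that $t_a$ is smallest and $t_b$ is largest. Set $y'=0$ on $R$ and $y'=1$ on $C\setminus\{a,b\}$. Determine $y'_a,y'_b$ from $\sum_Cy'_i=\sum_Ct_iy'_i=0$. Both are negative, and

$$\sum_Ct_i^2y'_i=\sum_C(t_i-t_a)(t_i-t_b)y'_i<0.$$

Put

$$T'(u)=\sum_C\frac{t_i|u_i|^2}{y'_i},\qquad S_0(u)=\sum_C\frac{|u_i|^2}{y'_i},\qquad F=R\setminus\{1,2\}.$$

Let $U=\{u\in V':u_F=0\}$. In both cases the following hold.

1. The real vectors $y',y''$ lie in $U\cap\ker\sigma$ and in the kernel of $S_0$ on $V'$.
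2. The functionals $\sigma'=T'(y',\cdot)$ and $\sigma''=T''(y'',\cdot)$ agree with $\sigma$ on $U$. Also, $T'(y'',\cdot)=T''(y',\cdot)=0$.
3. The form $S_0$ takes a negative value on $U$, and is positive on $U\cap\ker\sigma$ outside $\operatorname{span}(y',y'')$.

The first two properties follow by substitution. In Case 1, the third holds because $S_0=-|\sigma|^2$ on $U$, where $\sigma$ is not identically zero, and $U\cap\ker\sigma=\operatorname{span}(y',y'')$.

In Case 2, the vector $v_i=t_iy'_i$ on $C$ extends to $U$ and has $S_0(v)<0$. Suppose $u\in U\cap\ker\sigma$ lies outside $\operatorname{span}(y',y'')$ and has $S_0(u)\le0$. Then $y'$, $v$ and $u|_C$ are independent and mutually $S_0$-orthogonal. So $S_0\le0$ on a three-dimensional subspace of $\mathbb C^C$. This is impossible, since $S_0$ is positive definite on the codimension-two subspace $u_a=u_b=0$.

**Verification of (7).** Let $Y$ be the orthogonal complement of $\operatorname{span}(y',y'')$ in $V'$. We use a standard consequence of compactness: a quadratic form that is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added.

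For large $\Lambda$, the form $S(u)=S_0(u)+\Lambda\|u_F\|^2$ is therefore positive definite on $Y\cap\ker\sigma'$ and on $Y\cap\ker\sigma''$. It still takes a negative value on $U$. For large $\kappa$, both $S+\kappa|\sigma'|^2$ and $S+\kappa|\sigma''|^2$ are positive definite on $Y$. All coefficients are real, so separating real and imaginary parts shows that

$$S(w)+\kappa\big(\operatorname{Re}\sigma'(w)\big)^2+\kappa\big(\operatorname{Im}\sigma''(w)\big)^2\tag{8}$$

is positive definite on $Y$.

Take $y=y'+\mathrm iy''$, so that $S(y,\cdot)=0$. Write $u=\lambda y'+\mu y''+w$ with $w\in Y$. Then $S(u)=S(w)$, and as $u\to y$,

$$T'(u)=2\operatorname{Re}\big(\bar\lambda\sigma'(w)\big)+T'(w)=2\operatorname{Re}\sigma'(w)+o(\|w\|),$$

$$T''(u)=2\operatorname{Re}\big(\bar\mu\sigma''(w)\big)+T''(w)=2\operatorname{Im}\sigma''(w)+o(\|w\|).$$

By (8), $S(u)+\frac\kappa4\big(T'(u)^2+T''(u)^2\big)\ge0$ near $y$. Finally, $T'$ and $T''$ are linear in $|u|^2$ and vanish at $y$. This proves (7). ∎

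## Appendix D. The factor two

### Upper bounds

At an optimizer of (3), condition (4) gives $\operatorname{tr}(HX)=\|q(X)\|^2=2P$. Let $z$ be a circular complex Gaussian vector with covariance $X/2$. Then $\mathbb E\,|(Kz)_i|^4=q_i(X)^2/2$, so $\mathbb EL(z)=P/2$. Hence $P\le2L^*$.

At a local maximizer, averaging $\Phi(v)$ and $\Phi(\mathrm iv)$ in (6) gives $S(v)+\sum_i|y_i|^2|v_i|^2\ge0$. This is $2M(z)\succeq H$.

### A model problem

Choose $k\ge2$ with $(2-1/k)(1-1/k)>2-\varepsilon$. Let $\Sigma$ be the set of $k\times k$ arrays of cube roots of unity, and let $\mathbb E$ denote the average over $\omega\in\Sigma$. Define

$$g_a(\omega)=k^{-1/2}\sum_b\omega_{ab},\qquad V_\infty=\operatorname{span}(g_1,\dots,g_k)\subseteq\mathbb C^\Sigma.$$

Take unit weights, and let $H$ represent the form $\|y\|^2$ on $V_\infty$. The $g_a$ are independent, and $y=\sum_ac_ag_a$ satisfies

$$\mathbb E|y|^2=\|c\|^2,\qquad\mathbb E|y|^4=2\|c\|^4-\|c\|_4^4/k.$$

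Put $s=1/(2-1/k)$. The global maximizers are $y=\sqrt s\,g_a$, up to phase, and $L^*=|\Sigma|s/2$.

The choice $q=k^{-1}\sum_a|g_a|^2$ in (3) has $\mathbb Eq=1$ and $\mathbb Eq^2\le1+1/k$. Therefore

$$P\ge|\Sigma|(1-1/k)/2>(2-\varepsilon)L^*.$$

At the maximizer $\sqrt s\,g_a$, the ratio of the forms $M$ and $H$ on $g_b$, for $b\ne a$, equals $s$. Hence $(2-\varepsilon)M\not\succeq H$.

Both strict conclusions persist for subspaces sufficiently close to $V_\infty$. Indeed, maximizers are uniformly bounded, and limits of maximizers on converging subspaces are maximizers on the limit.

### Embedding in the circulant-plus-diagonal structure

Form a matrix $G$ with columns indexed by $\mathbb Z_k\times\mathbb Z_k$. Its *observed* rows are the arrays in $\Sigma$, and they have full column rank. Its *constraint* rows are the characters that are nontrivial on the second factor. These are independent, and their common kernel consists of the arrays constant in the second index. The observed rows map that kernel onto $V_\infty$.

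Choose $k^2$ numbers $\theta_j\in(0,1)$ that, together with 1, are rationally independent. Every entry of $G$ has modulus one. By Kronecker's theorem, its rows can be approximated arbitrarily well by rows $(e^{2\pi\mathrm it\theta_j})_j$ with distinct positive integers $t$. Rounding $N\theta_j$ to integers, we obtain submatrices $G_N$ of the unnormalized inverse DFT matrix with $G_N\to G$ as $N\to\infty$.

The rows of $G_N$ select observed pixels and constraint pixels, and its columns select frequencies. Call the constraint pixels and the unselected frequencies *hard* coordinates. Call the remaining unobserved coordinates *free*.

Let $Z_N$ be the space of signals whose hard coordinates vanish. Its restriction to the observed pixels converges to $V_\infty$. For all large $N$, the two strict conclusions therefore hold for this restricted problem, and the observed and hard coordinates together determine $z$. Fix such an $N$.

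Let $H$ be the diagonal indicator of the observed pixels. Give the observed, hard and free coordinates the weights $1$, $\tau$ and $1/\tau$. With $y=Kz$,

$$L_\tau(z)=\sum_{\rm observed}\Big(|y_i|^2-\tfrac12|y_i|^4\Big)-\frac1{2\tau}\sum_{\rm hard}|y_i|^4-\frac\tau2\sum_{\rm free}|y_i|^4.$$

Global maximizers satisfy $L_\tau\ge0$. As $\tau\to0$, they therefore remain bounded and their hard coordinates tend to zero. Comparison with fixed elements of $Z_N$ shows that every limit point maximizes the restricted problem, and that $L_\tau^*$ tends to its dual value. Using a fixed $X$ supported on $Z_N$ in the weighted version of (3) shows that $\liminf P_\tau$ is at least its primal value.

Finally, for $v\in Z_N$, the hard coordinates contribute nothing to $v^{\mathsf H}M(z)v$, and the free coordinates contribute $O(\tau)$. The failure of majorization at each limit point thus persists nearby. Both conclusions hold for sufficiently small $\tau>0$. ∎
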